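# Time–Space Tradeoffs for Output-Sensitive Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much working space is needed to multiply two dense $U\times U$ matrices whose product has at most $Z$ nonzero entries. Jacob and Stöckel showed that time $\tilde O(U^2+UZ^{(\omega-1)/2})$ suffices when the nonzeros are balanced over the rows and columns. Their algorithm stores a compressed product of about $Z$ words.

We prove that any algorithm with $S\ge\log U$ bits of working space, read-only input arrays and write-only output must make
$$\Omega\big(U^2\sqrt{Z/S}\big)$$
probes to the input, even if the product is promised to be balanced. The bound is unconditional and allows randomization and arbitrary computation. It holds over every field, and over the integers with polynomially bounded entries. In particular, near-linear time requires space nearly $Z$, and so does a near-linear number of I/Os. Listing a partial permutation matrix from its two factors in polylogarithmic space takes $\tilde\Omega(U^{5/2})$ probes, whereas padding a dense product yields only about $U^2$.

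Over fields of polynomial size, the probe bound is tight up to polylogarithmic factors for all $S$ between $\operatorname{polylog}U$ and $Z$. For balanced products with $ZS^{\omega-2}\le U^2$ we also match it in word-RAM time. If $Z$ positions containing all nonzeros are known in advance, the worst-case number of probes becomes $\tilde\Theta(\min\{UZ,\,U^2\sqrt{Z/S}\})$, for $S$ up to a small constant fraction of $Z$.

## 1 Introduction

This paper is about computing a sparse product $AC$ of two dense $U\times U$ matrices when the working space is smaller than the output. Let $Z$ bound the number of nonzero entries of $AC$. The fast algorithms for this problem hash the product into about $Z$ buckets, compute the buckets by fast matrix multiplication, and decode the nonzero entries from them. Jacob and Stöckel [12] obtain time $\tilde O(U^2(Z/U)^{\omega-2})$ in this way for $Z\ge U$. For *balanced* products, which have $O(Z/U)$ nonzeros in each row and column, they hash both rows and columns and obtain $\tilde O(U^2+UZ^{(\omega-1)/2})$. This is near-linear in the input size up to $Z=U^{2/(\omega-1)}$.

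In that range the time can hardly be improved, but one may hope to improve the space. An algorithm that emits entries as it finds them has no obvious need for $Z$ buckets. We show that the buckets are necessary, and we determine the price of having fewer: dividing the space by $x$ multiplies the number of input probes by about $\sqrt x$.

The main difficulty is to find hard inputs. The usual way to get a sparse product is to pad a smaller dense product with zeros, and such inputs are too easy here. We instead encode an arbitrary 0/1 matrix $W$ as a product $AC=W$ so that an entry $W_{i,j}$ stays hidden until $\Omega(U)$ entries have been read from *both* row $i$ of $A$ and column $j$ of $C$. We then take $W$ random and balanced. So the balanced case, for which [12] has the better time bound, is as hard as the general case in its tradeoff between probes and space.

### 1.1 Preliminaries

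Matrix entries come from a ring $R$ with $1\ne0$. An entry is *small* if it is the image in $R$ of an integer of absolute value at most $U^{13}$. The *support* of a matrix is the set of positions of its nonzero entries. A set of positions, or a matrix with that support, is *$Z$-balanced* if there are at most $Z$ positions in total and at most $\lceil Z/U\rceil$ in each row and each column. Logarithms are binary, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log U$. We assume that $U$ exceeds a suitable absolute constant.

The input consists of two read-only arrays, and a *probe* returns one entry. Output is emitted in any order and cannot be read back. For lower bounds, an algorithm with $T$ probes and $S$ bits of space is a probability distribution over layered branching programs of length $T$ and width at most $2^S$ [7]. Each node probes an entry, and the answer determines the next node and the positions emitted. Computation and random bits are free. We always take $S$ to be an integer with $S\ge\log U$. A word-RAM algorithm with running time $T$ and $s$ words of $O(\log U)$ bits is a special case, with $S=O(s\log U)$.

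In the I/O model [3], the internal memory holds $M$ words of $O(\log U)$ bits. The input arrays have an arbitrary fixed layout with at most $B$ entries per block. Input and output remain read-only and write-only, and $D$ denotes the number of words of scratch space on disk.

For upper bounds, $\omega>2$ is the exponent of a recursive bilinear matrix multiplication algorithm. One may take $\omega<2.372$ [4]. Run depth first on $n\times n$ matrices, such an algorithm uses $O(n^2)$ words. We also need a standard tail bound.

**Fact 1 ([16]).** *A sum $X$ of $r$-wise independent random variables in $[0,1]$ with $\mathbb E X\le\mu$, where $\mu>0$, exceeds $2\mu+r$ with probability at most $2^{-r}$.*

*Proof.* Sum the products over all ordered $r$-tuples of distinct variables. This sum has expectation at most $\mu^r$. If $X>2\mu+r$, it is at least $X(X-1)\cdots(X-r+1)\ge(2\mu)^r$. Apply Markov's inequality. ■

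### 1.2 Our results

The main theorem is a lower bound that holds even if only the positions of the nonzeros are required.

**Theorem 1.** *Let $1\le Z\le U^2$. Consider an algorithm that emits exactly the support of $AC$ with probability at least $2/3$ whenever $A,C\in R^{U\times U}$ have small entries and $AC$ is a $Z$-balanced 0/1 matrix.*

*(a) With $S$ bits of space, it needs $\Omega\big(U^2+U^2\sqrt{Z/S}\big)$ probes.*

*(b) With memory $M$ and scratch space $D$, it needs $\Omega\Big(\frac{U^2}{B}\sqrt{\frac{Z}{(M+D)\log U}}\Big)$ I/Os.*

*The constants do not depend on $R$.*

The next theorem separates the cost of finding the nonzeros from the cost of evaluating them.

**Theorem 2.** *Let $Z\le U^2$ and $\log U\le S\le 2^{-21}Z$. There is a $Z$-balanced set $P$ of positions with the following property. Suppose an algorithm with $S$ bits of space, which may depend on $P$, emits exactly the support of $AC$ with probability at least $2/3$ whenever $A$ and $C$ have small entries and that support is contained in $P$. Then it needs*
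$$\Omega\big(\min\{UZ/\log U,\ U^2\sqrt{Z/S}\}\big)$$
*probes.*

When $P$ is known, computing $Z$ inner products takes only $2UZ$ probes. Thus in the worst case knowing the positions saves a polynomial factor if $ZS$ is polynomially smaller than $U^2$. The following upper bounds show that it saves at most polylogarithmic factors if $ZS\ge U^2$.

**Theorem 3.** *Let $A$ and $C$ be $U\times U$ matrices over a field of size $U^{O(1)}$. Let a bound $Z\le U^2$ on the number of nonzeros of $AC$ be given, and let $1\le s\le Z$. There are Monte Carlo algorithms that use $\tilde O(s)$ words and $\tilde O(U^2\sqrt{Z/s})$ probes, such that:*

*(a) For arbitrary products, the word-RAM time is $\tilde O\big(U^2\sqrt{Z/s}+UZ\big)$.*

*(b) For $Z$-balanced products, the word-RAM time is $\tilde O\big(U^2\sqrt{Z/s}+UZs^{(\omega-3)/2}\big)$.*

*(c) With probability at least $1-1/U^2$, exactly the nonzero entries of $AC$ are emitted, each once.*

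Integer matrices with small entries are covered by computing modulo a prime of $O(\log U)$ bits. For these inputs, and for fields of polynomial size, Theorems 1(a) and 2 therefore give the right number of probes up to polylogarithmic factors, once $S$ exceeds a fixed power of $\log U$.

In Theorem 3(b) the first term dominates when $Zs^{\omega-2}\le U^2$. So for balanced products with $Z\le U^{2/(\omega-1)}$, which includes all $Z\le U^{1.45}$, the optimal *running time* in $\tilde O(s)$ words is $\tilde\Theta(U^2\sqrt{Z/s})$ for every $s\le Z$. The time bound of Jacob and Stöckel is the endpoint $s=Z$ of this curve. When $Zs^{\omega-2}>U^2$ we determine the number of probes but not the running time.

**Result structure.** Section 2 constructs the encoding of a matrix as a product and shows that a shallow decision tree learns little more than a small submatrix of it. Section 3 applies this to balanced matrices and proves Theorems 1 and 2. Section 4 proves Theorem 3.

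### 1.3 Related work

The running time for general sparse products was improved after [12] by Abboud, Bringmann, Fischer and Künnemann [1], using rectangular matrix multiplication. Bennett, Gajulapalli, Golovnev and Warton [6] showed by padding that the resulting exponent is optimal relative to rectangular multiplication, and Graia [11] attained it deterministically. These optimality results do not concern space.

For dense products, time–space lower bounds were proved by Yesha [19] and Abrahamson [2] with the method of Borodin and Cook [7]. Abrahamson's bound over a fixed finite field is $T=\Omega(U^3/\sqrt S)$, which is our case $Z=U^2$. Beame, Kornerup and Whitmeyer [5] extended it to quantum algorithms.

Padding a $\sqrt Z\times\sqrt Z$ instance gives $\Omega(Z^{3/2}/\sqrt S)$. Rectangular instances do better, but they cannot reach Theorem 1. An $a\times U$ matrix and a $U\times b$ matrix with $a,b\le U$ and $ab\le Z$ are multiplied by the classical blocked algorithm with $O(U^2+UZ/\sqrt s)$ probes in $O(s)$ words. The term $U^2\sqrt{Z/s}$ exceeds $UZ/\sqrt s$ by a factor $U/\sqrt Z$.

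The closest work on sparse products is by Pagh and Stöckel [15]. For inputs with $N$ nonzeros they give an algorithm with $\tilde O(N\sqrt Z/(B\sqrt M))$ I/Os, and a lower bound of $\Omega(\min\{N\sqrt Z/(B\sqrt M),N^2/(BM)\})$ I/Os. Their lower bound permits unlimited scratch space but only semiring operations. Its instance has inner dimension $N/\sqrt Z$, so it does not fit into $U\times U$ matrices when $N>U\sqrt Z$. Theorem 1(b) shows that their upper bound is nearly optimal for dense square inputs among *all* algorithms with $D=O(M)$ and $M\le Z$.

The probe count in Theorem 3 is essentially that of [15]. Our proof combines the sketches of Pagh [14] and of [12] with the quadrant recursion of Williams and Yu [18], in order to control total space and running time as well.

| Source | Lower bound | Notes |
|---|---|---|
| Abrahamson, padded | $\Omega(Z^{3/2}/\sqrt S)$ probes | Product is one dense block. |
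| Any padded dense product | at most $\tilde O(U^2+UZ/\sqrt S)$ probes | Limit of this approach. |
| Pagh–Stöckel | $\Omega(\min\{N\sqrt{Z/M},N^2/M\}/B)$ I/Os | Semiring operations, $N\le U\sqrt Z$. |
| This paper, Thm. 1(a) | $\Omega(U^2\sqrt{Z/S})$ probes | Balanced products. |
| This paper, Thm. 1(b) | $\tilde\Omega(U^2\sqrt{Z/(M+D)}/B)$ I/Os | Any operations, scratch space $D$. |
| This paper, Thm. 2 | $\tilde\Omega(\min\{UZ,U^2\sqrt{Z/S}\})$ probes | Known positions, $S\le2^{-21}Z$. |

**Table 1.** Lower bounds for multiplying $U\times U$ matrices with at most $Z$ nonzeros in the product.

Several ingredients of our lower bound are borrowed. The division of a computation into stages is from [7], and distinguishing heavily from lightly probed rows and columns goes back to the proofs for dense products [2]. Hiding a secret in a random solution of a linear system is coset coding [13]. Our code uses Spielman's recursion [17], and our weights on integer solutions are those of the Laplace mechanism [10]. The final count resembles the tradeoffs of Chakrabarti and Chen [8] and Dinur [9] for finding many equal pairs in a list.

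**Comparison summary.** To our knowledge, earlier bounds either restrict the operations or come from a dense block in the output. Theorem 1 does neither. The new step is an encoding that keeps the product exactly sparse while charging $\Omega(U)$ probes for each row or column of it that is examined.

## 2 Hiding a matrix in a product

Throughout Sections 2 and 3, $\gamma=2^{-48}$. We work over $\mathbb Z$ and map the entries into $R$ at the end.

### 2.1 An erasure code over the integers

We need a matrix $G$ for which $Gu=t$ has a short integer solution even when a constant fraction of the coordinates of $u$ are forced to be zero.

**Lemma 1.** *For every even $n$ there is a nonnegative integer $n\times n/2$ matrix $H_n$ with row sums 32 and the following property. Let $E\subseteq[n]$ with $|E|\le\gamma n$, and let $E'\subseteq[n/2]$. Then there is $E_0\subseteq E$ with $|E_0|\le|E'|/2$ such that, for every $t\in\mathbb Z^n$ vanishing on $E_0$, some $v\in\mathbb Z^{n/2}$ satisfies:*

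*(a) $v$ vanishes on $E'$, and $t-H_nv$ vanishes on $E$;*

*(b) $\|v\|_\infty\le\|t\|_\infty$.*

*Proof.* Form a bipartite multigraph by joining each of $n$ left vertices to 32 independent uniform vertices among $n/2$ right vertices. A set of $j$ left vertices has fewer than $30j$ neighbors only if at least $2j$ of its edges end in a vertex hit by an earlier one of its edges. Hence the probability that this happens for some set of size $j\le\gamma n$ is at most
$$(en/j)^j\,2^{32j}\,(64j/n)^{2j}=(2^{44}ej/n)^j\le(e/16)^j .$$
The sum over $j\ge1$ is less than 1. Fix a graph with no such set, and let $H_n$ record its edge multiplicities.

Call a right vertex *unique* for a left set $F$ if it receives exactly one edge from $F$. If $|F|\le\gamma n$, there are at least $2\cdot30|F|-32|F|=28|F|$ unique vertices.

Start with $F=E$. While $|F|>|E'|/2$, more than $26|F|$ unique vertices lie outside $E'$, so some $x\in F$ is adjacent to at least 26 of them. Say that $x$ *owns* these neighbors, and remove $x$ from $F$. Let $E_0$ be the final set $F$. An owned vertex has exactly one edge to its owner. It has no edge to $E_0$ or to any vertex removed after its owner.

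Set $v=0$ on all right vertices without an owner, which include $E'$. Then $H_nv=0=t$ on $E_0$, whatever the remaining values are. Now treat the removed vertices in reverse order of removal. When $x$ is treated, at most 6 of its edges lead to vertices that it does not own. These vertices have no owner or an owner removed after $x$, so their values are already set, and by induction they are at most $\|t\|_\infty$ in absolute value.

To obtain $(H_nv)_x=t_x$, the values of the vertices owned by $x$ must sum to a prescribed integer of absolute value at most $7\|t\|_\infty$. There are at least 26 of them, so integers of absolute value at most $\|t\|_\infty$ suffice. ■

**Lemma 2.** *For every power of two $m$ there is a matrix $G_m\in\mathbb Z^{m\times4m}$ with entries in $[0,m^{11}]$ and the following property. For every $E\subseteq[4m]$ with $|E|\le\gamma m$ and every $t\in\mathbb Z^m$, there is $u\in\mathbb Z^{4m}$ that vanishes on $E$ and satisfies $G_mu=t$ and $\|u\|_\infty\le m^6\|t\|_\infty$.*

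*Proof.* Let $G_1=(1\ 0\ 0\ 0)$ and
$$G_m=\big(\,I_m\ \big|\ H_mG_{m/2}\ \big|\ H_mG_{m/2}H_{2m}\,\big).$$
The blocks have $m$, $2m$ and $m$ columns. All entries are nonnegative, and each level multiplies the largest row sum by at most $1+32+32^2<2^{11}$. This gives the bound on the entries.

For $m=1$ the set $E$ is empty and the claim is clear. For $m\ge2$, split $E$ into $E_1,E_2,E_3$ according to the blocks, and construct $u=(u_1,u_2,u_3)$ in three steps.

1. Apply Lemma 1 to $H_m$ with the sets $E_1$ and $\emptyset$. The exceptional set is empty, so we obtain $v$ with $\|v\|_\infty\le\|t\|_\infty$ such that $u_1=t-H_mv$ vanishes on $E_1$.
2. Apply Lemma 1 to $H_{2m}$ with the sets $E_2$ and $E_3$. Its exceptional set $E_0$ has size at most $\gamma m/2$. By induction there is $t'$ vanishing on $E_0$ with $G_{m/2}t'=v$ and $\|t'\|_\infty\le(m/2)^6\|t\|_\infty$.
3. The same application of Lemma 1 now gives $u_3$ vanishing on $E_3$, with $\|u_3\|_\infty\le\|t'\|_\infty$, such that $u_2=t'-H_{2m}u_3$ vanishes on $E_2$.

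Then $G_mu=u_1+H_mG_{m/2}t'=u_1+H_mv=t$. Moreover $\|u\|_\infty\le33(m/2)^6\|t\|_\infty\le m^6\|t\|_\infty$. ■

### 2.2 The encoding

From now on $m$ is the power of two with $U/16<m\le U/8$, and $G=G_m$. For $X\in\mathbb Z^{m\times4m}$ and $Y\in\mathbb Z^{4m\times m}$ put
$$A=\begin{pmatrix}G&X\end{pmatrix},\qquad C=\begin{pmatrix}Y\\G^{\mathsf T}\end{pmatrix},\qquad\text{so that}\qquad AC=GY+XG^{\mathsf T}.$$
Both matrices are padded with zeros to size $U\times U$. The only input entries that vary are the $8m^2$ coordinates of $\xi=(X,Y)$.

For $W\in\{0,1\}^{m\times m}$, let $\Lambda_W$ be the set of integer solutions of $GY+XG^{\mathsf T}=W$. It is nonempty by Lemma 2. Put $\Gamma=8m^8$ and $\beta=64m^2\Gamma$. Let $\mu_W$ be the distribution on $\Lambda_W$ in which $\xi$ has probability proportional to $e^{-\|\xi\|_1/\beta}$.

Given a set $Q$ of coordinates of $\xi$, call row $i$ *heavy* if $Q$ contains more than $\gamma m$ entries of row $i$ of $X$. Call column $j$ heavy if $Q$ contains more than $\gamma m$ entries of column $j$ of $Y$. The *heavy rectangle* of $Q$ consists of the positions $(i,j)$ for which both $i$ and $j$ are heavy. For an assignment $\tau\colon Q\to\mathbb Z$, write $\mu_W(\tau)$ for the probability that $\xi$ agrees with $\tau$.

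**Lemma 3.** *Let $W,W'\in\{0,1\}^{m\times m}$ and $\varepsilon=1/(32m^2)$.*

*(a) If $W$ and $W'$ agree on the heavy rectangle of $Q$, then $\mu_W(\tau)\le e^{\varepsilon}\mu_{W'}(\tau)$ for every $\tau\colon Q\to\mathbb Z$.*

*(b) Under $\mu_W$, all entries of $A$ and $C$ are small with probability at least $0.9$.*

*Proof.* (a) Write $W'-W=V_1+V_2$, where $V_1$ vanishes in the heavy columns, $V_2$ vanishes in the heavy rows, and both have entries in $\{-1,0,1\}$. Apply Lemma 2 to each column of $V_1$ that is not heavy, with $E$ the set of coordinates of $Q$ in the corresponding column of $Y$. Use zero for the heavy columns. This gives $Y_0$ vanishing on $Q$ with $GY_0=V_1$. In the same way, the rows of $V_2$ give $X_0$ vanishing on $Q$ with $X_0G^{\mathsf T}=V_2$.

The vector $\xi_0=(X_0,Y_0)$ has $\|\xi_0\|_1\le8m^2\cdot m^6=\Gamma$. Translation by $\xi_0$ is a bijection from $\Lambda_W$ to $\Lambda_{W'}$ that preserves agreement with $\tau$. It changes every weight by a factor between $e^{-\Gamma/\beta}$ and $e^{\Gamma/\beta}$. The same therefore holds for the total weight agreeing with $\tau$ and for the normalizing sum. Since $2\Gamma/\beta=\varepsilon$, the claim follows.

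(b) Translating $0\in\Lambda_0$ as above, with $Q=\emptyset$, shows that $\Lambda_W$ has a point of norm at most $\Gamma$. So the normalizing sum is at least $1/2$, and for every $\lambda>0$,
$$\Pr[\|\xi\|_1>\lambda]\le2e^{-\lambda/(2\beta)}\sum_{\xi\in\mathbb Z^{8m^2}}e^{-\|\xi\|_1/(2\beta)}\le2e^{-\lambda/(2\beta)}(1+4\beta)^{8m^2}.$$
For $\lambda=2\beta(8m^2\ln(1+4\beta)+3)$ this is $2e^{-3}<0.1$. We have $\lambda=O(m^{12}\log m)$, which is at most $U^{13}$ for large $U$. The entries of $G$ are small by Lemma 2. ■

### 2.3 Adaptive probes

Lemma 3 concerns a fixed set of probes. To handle adaptive ones, we compare a decision tree with a procedure that looks at $W$ directly.

Fix an integer $k$. An *$L$-observer* is a randomized procedure that adaptively enlarges a set $I$ of rows and a set $J$ of columns, both initially empty, subject to $|I|+|J|\le L$. At all times it sees the entries of $W$ in $I\times J$. At the end it gives up or names $k$ distinct positions, which may lie anywhere. It *wins* if $W$ is 1 at all named positions.

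We also consider decision trees that probe $A$ and $C$ and whose leaves give up or name $k$ distinct positions. Winning is defined in the same way.

**Lemma 4.** *For every decision tree of depth at most $\gamma mL$ there is an $L$-observer such that, for every $W\in\{0,1\}^{m\times m}$,*
$$\Pr_{\xi\sim\mu_W}[\text{the tree wins}]\le2\Pr[\text{the observer wins on }W].$$

*Proof.* After removing repeated probes and probes to constant entries, the tree probes only coordinates of $\xi$, and its depth is also at most $8m^2$.

The observer walks down the tree and invents the answers. Let $\tau_{j-1}$ be the assignment formed by the first $j-1$ answers, and let $Q_j$ consist of the first $j$ probed coordinates. Before answering probe $j$, the observer enlarges $I$ and $J$ to the heavy rows and columns of $Q_j$. There are at most $|Q_j|/(\gamma m)\le L$ of these in total. Let $W_j$ equal $W$ on $I\times J$ and zero elsewhere, and let $W_0=0$. The observer knows $W_j$, and it extends $\tau_{j-1}$ to $\tau_j$ with probability
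$$\mu_{W_j}(\tau_j)\,/\,\mu_{W_j}(\tau_{j-1}).$$
The denominator is positive: we have $\mu_{W_{j-1}}(\tau_{j-1})>0$ by induction, and Lemma 3(a) applies because $W_{j-1}$ and $W_j$ agree on the heavy rectangle of $Q_{j-1}$. On reaching a leaf, the observer does what the leaf says.

The matrices $W$ and $W_j$ agree on the heavy rectangles of both $Q_j$ and $Q_{j-1}$. Along a path of positive probability under $\mu_W$, two applications of Lemma 3(a) therefore give
$$\frac{\mu_W(\tau_j)}{\mu_W(\tau_{j-1})}\le e^{2\varepsilon}\,\frac{\mu_{W_j}(\tau_j)}{\mu_{W_j}(\tau_{j-1})}.$$
Multiply these inequalities along the path. The tree reaches any given leaf with at most $e^{16\varepsilon m^2}=e^{1/2}<2$ times the probability that the observer does. Summing over the leaves that win for $W$ proves the lemma. ■

## 3 The balanced case

### 3.1 From observers to bounded space

We now run the argument of Borodin and Cook on the encoded inputs. These are mapped entrywise into $R$. The product is then the image of $W$, and it has the same support as $W$ because $1\ne0$. A probe over $R$ can be answered from the corresponding integer entry.

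**Lemma 5.** *Let $k=8S$, $L\ge1$ and $y\ge2k$. Let $\nu$ be a distribution on $\{0,1\}^{m\times m}$ such that*

*(a) $W\sim\nu$ has at least $y$ ones with probability at least $0.9$, and*

*(b) every $L$-observer wins on $W\sim\nu$ with probability at most $2^{-k/2}$.*

*Suppose an algorithm with $T$ probes and $S$ bits emits exactly the support of $AC$ with probability at least $2/3$ whenever the entries are small and $AC$ is a (padded) matrix of positive probability under $\nu$. Then $T\ge\gamma mLy/(4k)$.*

*Proof.* Draw $W\sim\nu$ and then $\xi\sim\mu_W$. By Lemma 3(b), with probability at least $0.9\cdot0.9\cdot2/3>1/2$, the matrix $W$ has at least $y$ ones, the entries are small, and the algorithm is correct. Fix the random choices of the algorithm so that this event still has probability greater than $1/2$.

Let $h=\lfloor\gamma mL\rfloor$, which is at least $\gamma mL/2$ since $U$ is large. Cut the branching program into $\sigma=\lceil T/h\rceil$ stages of at most $h$ probes. For each stage and each of the at most $2^S$ nodes at its beginning, unfold the stage into a decision tree. A leaf names the first $k$ distinct positions emitted on its path. It gives up if there are fewer, or if an entry that is not small has been read.

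Suppose $\sigma<y/k$, so in particular $\sigma\le U^2\le2^{2S}$. In the event above, some stage emits at least $k$ distinct positions, all of them correct, and so one of the trees wins. By Lemma 4 and assumption (b), this has probability at most
$$\sigma\cdot2^S\cdot2\cdot2^{-4S}\le2^{1-S}<1/2,$$
a contradiction. Hence $\sigma\ge y/k\ge2$, and $T>h(\sigma-1)\ge hy/(2k)\ge\gamma mLy/(4k)$. ■

Both lower bounds use the following random matrix.

**Lemma 6.** *Let $2^{14}\le Z\le U^2$, let $z$ be the largest power of two with $z\le2^{-14}Z$, and let $p=ez/m^2$. Then $p<1/20$, and there is a distribution $\nu_z$ on $\{0,1\}^{m\times m}$ such that:*

*(a) Every outcome has exactly $z$ ones and is $Z$-balanced.*

*(b) Any $j$ prescribed distinct positions are all 1 with probability at most $p^j$.*

*Proof.* Since $Z\le U^2<256m^2$, we have $z<m^2/64$ and $p<e/64<1/20$. In a uniformly random $b\times b$ permutation matrix, $j$ prescribed positions are all 1 with probability either zero or $(b-j)!/b!\le(e/b)^j$.

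If $z\ge m$, tile the matrix with independent random permutation matrices of side $b=m^2/z$. Each row and column then has $z/m\le Z/U$ ones, and $e/b=p$.

If $z<m$, take a random $m\times m$ permutation matrix and keep a uniformly random set of $z$ of its ones. The probability in (b) is then at most $(e/m)^j(z/m)^j=p^j$. ■

### 3.2 Unknown positions

*Proof (of Theorem 1).* First let $C$ be the identity and let $A$ have a single 1 at a uniformly random position. A deterministic program gives the same output for all positions that it does not probe when $A=0$. It is therefore correct for at most $T+1$ positions, and so $T=\Omega(U^2)$. This proves (a) when $Z=O(S)$. We may thus assume that Lemma 6 applies and that $z\ge2k$, where $k=8S$.

Let $W\sim\nu_z$ and $L=\sqrt{k/(2p)}\ge1$. Consider an $L$-observer and fix its random choices. Let it inspect the entries of its rectangle one at a time as they become visible, and afterwards those named positions that it has not yet inspected. It inspects at most
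$$n=\lfloor L^2/4\rfloor+k\le k/(8p)+k$$
distinct positions. If it wins, at least $k$ inspections return 1.

Fix the $k$ steps at which the first $k$ ones are returned. This determines every answer up to the last of these steps, and hence determines the $k$ positions inspected at these steps. By Lemma 6(b) and a union bound over the choice of steps, the observer wins with probability at most
$$\binom nkp^k\le\Big(\frac{enp}{k}\Big)^k\le\Big(\frac e8+\frac e{20}\Big)^k<2^{-k}.$$
Lemma 5 with $y=z$ now gives
$$T=\Omega(mLz/k)=\Omega\big(m^2\sqrt{z/k}\big)=\Omega\big(U^2\sqrt{Z/S}\big).$$

For (b), the contents of memory and scratch space form a state of $O((M+D)\log U)$ bits, and reading an input block is simulated by at most $B$ probes. Apply (a). ■

### 3.3 Known positions

*Proof (of Theorem 2).* Take $z$ and $p$ from Lemma 6, and let $k=8S$. The assumption on $S$ gives $z\ge8k$. Put
$$L=\min\big\{\sqrt{k/(4p)},\ k/(4\log U)\big\}\ge1 .$$

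Let $P$ be the support of a sample from $\nu_z$. A rectangle $I\times J$ with $|I|+|J|\le L$ has at most $k/(16p)$ positions. By Lemma 6(b), it contains at least $k/2$ positions of $P$ with probability at most $(e/8)^{k/2}<2^{-k/2}$. There are at most $(2m+1)^L\le U^L\le2^{k/4}$ such rectangles. We can therefore fix a $Z$-balanced set $P$ of size $z$ that meets each of them in fewer than $k/2$ positions.

Let $\nu$ put independent fair bits on $P$ and zeros elsewhere. By Chebyshev's inequality, there are at least $z/4$ ones with probability at least $1-4/z\ge0.9$.

An $L$-observer can win only by naming $k$ positions of $P$. More than $k/2$ of these lie outside its final rectangle, and conditioned on everything it has seen they are still independent fair bits. So it wins with probability at most $2^{-k/2}$. Lemma 5 with $y=z/4$ gives
$$T=\Omega(mLz/k)=\Omega\big(\min\{U^2\sqrt{Z/S},\ UZ/\log U\}\big).\qquad■$$

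## 4 Algorithms in small space

The algorithms cut the product into rectangles with about $s$ nonzeros and recover one rectangle at a time. By padding we assume that $U$ is a power of two. *With high probability* means with failure probability $U^{-c}$ for a constant $c$ of our choice.

### 4.1 Recovering one rectangle

Part (a) of the next lemma uses the sketch of [14], and part (b) uses that of [12].

**Lemma 7.** *Let $I,J\subseteq[U]$ have size at most $L$ and be enumerable in $\tilde O(1)$ words and $\tilde O(1)$ time per element. Let $V$ equal $AC$ on $I\times J$ and zero elsewhere, and let $1\le s=\tilde O(U^2)$. There are two procedures that use $\tilde O(s)$ words and $\tilde O(UL)$ probes and return a list of $O(s)$ entries.*

*(a) The first takes time $\tilde O(UL+Us)$. If $V$ has at most $s$ nonzeros, it returns exactly these with high probability.*

*(b) The second takes time $\tilde O(UL+Us^{(\omega-1)/2})$. It has the same guarantee if $V$ also has at most $\sqrt s$ nonzeros in each row and column.*

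*Proof.* Choose two functions $f,g\colon[U]\to[b]$ independently from a pairwise independent family, where $b$ is a power of two.

- In (a), take $4s\le b<8s$ and put position $(i,j)$ in bucket $f(i)+g(j)$.
- In (b), take $16\sqrt s\le b<32\sqrt s$ and put it in bucket $(f(i),g(j))$.

There are $O(s)$ buckets. Call a position *clean* if no other position in its bucket is nonzero in $V$. Under the respective assumption on $V$, a fixed position fails to be clean with probability at most $s/b\le1/4$ in (a), and at most $2\sqrt s/b+s/b^2<1/4$ in (b).

For each inner index $\ell$, let $a_\ell$ be the length-$b$ vector obtained by summing the entries $A_{i,\ell}$, $i\in I$, according to $f(i)$. Define $c_\ell$ from $C_{\ell,j}$, $j\in J$, and $g$ in the same way. Forming both takes $O(L)$ probes and time $\tilde O(L+b)$.

In (a), the vector of bucket sums of $V$ is the sum over $\ell$ of the convolutions of $a_\ell$ and $c_\ell$. Each convolution takes time and space $\tilde O(s)$. In (b), the matrix of bucket sums is $\sum_\ell a_\ell c_\ell^{\mathsf T}$. We accumulate it $b$ indices at a time, using $\lceil U/b\rceil$ products of $b\times b$ matrices. This takes $O(s)$ words and time $\tilde O(Us^{(\omega-1)/2})$.

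For each of the $2\log U$ bits of a position, we also compute the bucket sums over the positions in which that bit is 1. This is the same computation on a subset of $I$ or of $J$. A bucket with nonzero sum spells out a position, by setting each bit to 1 exactly when the corresponding restricted sum is nonzero. If that position belongs to the bucket, the bucket *proposes* it, with the bucket sum as its value. A clean position is proposed if and only if it is nonzero in $V$, and then with the correct value.

Repeat this $\Theta(\log U)$ times, and return the position–value pairs proposed in more than half of the repetitions. There are $O(s)$ of them, and they are found by sorting. By a Chernoff bound and a union bound, with high probability every position is clean in more than half of the repetitions. The list is then correct. ■

### 4.2 Dividing the product into rectangles

*Proof (of Theorem 3).* For (a), start with the rectangle $[U]\times[U]$. On a rectangle $I\times J$, run Lemma 7(a) and let $V'$ be the matrix described by its list. Test whether $V'=V$ by evaluating
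$$\sum_{\ell}\Big(\sum_{i\in I}A_{i,\ell}x^i\Big)\Big(\sum_{j\in J}C_{\ell,j}y^j\Big)-\sum_{i,j}V'_{i,j}x^iy^j$$
at a random point of an extension field of sufficiently large polynomial size. This polynomial has degree at most $2U$ and vanishes identically exactly when $V'=V$, so the test is correct with high probability. Its cost is within that of Lemma 7. If the test passes, emit the list. Otherwise discard the list and recurse on the four quadrants, depth first.

With high probability, only rectangles with more than $s$ nonzeros are split. At depth $j\ge1$ there are then at most $\min\{4^j,4Z/s\}$ calls, each with $L=U/2^j$. The total number of probes is
$$\sum_{j\ge0}\min\{4^j,4Z/s\}\cdot\tilde O(U^2/2^j)=\tilde O\big(U^2\sqrt{Z/s}\big).$$
Each of the $\tilde O(Z/s)$ calls takes additional time $\tilde O(Us)$, for a total of $\tilde O(UZ)$. The recursion stack needs $\tilde O(1)$ words. We abort if these bounds are exceeded.

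For (b) we may assume $Z\ge U$, since otherwise (a) is already fast enough. Each row and column of $AC$ then has at most $d=O(Z/U)$ nonzeros. Let $q$ be the least power of two with $q\ge\sqrt{Z/s}$.

Write each row index as a pair $(i_1,i_2)\in\mathbb Z_q\times[U/q]$ and assign it to group $i_1+\rho(i_2)$. Here $\rho\colon[U/q]\to\mathbb Z_q$ is an $r$-wise independent hash function with $r=\Theta(\log U)$. A group contains exactly one index for each $i_2$. These indices are uniform among their $q$ possibilities and $r$-wise independent, and they can be enumerated as Lemma 7 requires. Group the columns in the same way with an independent function.

A fixed row has at most $d/q=O(\sqrt{Zs}/U)=O(\sqrt s)$ nonzeros in a fixed column group in expectation. By Fact 1, with high probability every row has at most $\Delta=O(\sqrt s+\log U)$ nonzeros in every column group. The same holds with rows and columns exchanged.

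Fix a grouping of the columns with the first property, and fix a column group $J$. Its columns contain at most $dU/q$ nonzeros. For a row group $I$, the number of nonzeros in $I\times J$ is a sum of $r$-wise independent variables in $[0,\Delta]$ with expectation at most $dU/q^2=O(s)$. By Fact 1 it is $O(s+\Delta\log U)$ with high probability.

Hence with high probability all $q^2$ rectangles satisfy the assumptions of Lemma 7(b) for a parameter $s'=O(s\log^2U)$. Processing them one after another uses $\tilde O(s)$ words, $\tilde O(qU^2)=\tilde O(U^2\sqrt{Z/s})$ probes, and time
$$q^2\cdot\tilde O\big(U^2/q+Us^{(\omega-1)/2}\big)=\tilde O\big(U^2\sqrt{Z/s}+UZs^{(\omega-3)/2}\big).$$
Both algorithms depend on $O(U^2)$ events of high probability, so a union bound gives (c). ■
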